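# A complete Back Door criterion for simple sequential manipulations of Chain Event Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Thwaites' Back Door theorem gives sufficient conditions for adjustment when a Chain Event Graph is manipulated along one cut. We extend it to deterministic manipulations along any number of cuts, and prove converses. For blocking sets formed by grouping the positions of each cut, we give a topological criterion that can be checked in near-linear time and is sufficient under every colouring. It is also necessary if the manipulation is *simple*, meaning that in the manipulated graph only positions of the same manipulated cut share stages. If moreover every manipulated position offers a choice, a blocking set that fails the criterion has worst-case error 1. The least number of cells meeting the criterion is a bipartite matching number. Under the same two hypotheses we characterise identifiability, by any formula, from the cells recorded until a unit first departs from the manipulation, allowing unforced edges to have probability zero. A further converse covers nested blocking sets on a class of square-free graphs with additional colouring.

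*Keywords:* Back Door theorem, causal identifiability, Chain Event Graph, g-formula, sequential manipulation, state aggregation

## 1. Introduction

This paper concerns the effects of treatment regimes that act on a unit several times. The Chain Event Graph (CEG) [16] is well suited to such problems, since the treatments available, and the responses to them, may differ from one history to another.

A Back Door theorem for CEGs appeared in [18] and was generalised by Thwaites [17]. His theorem gives sufficient conditions for *singular* manipulations, which act exactly once on each path. Yu and Smith [19] give sufficient conditions for stochastic manipulations arising in maintenance. Thwaites asks for versions covering non-singular manipulations, and for necessary and sufficient topological conditions. We address the two questions together.

For Bayesian Networks (BNs), sequential adjustment goes back to Robins [13] and Pearl and Robins [12]; see also [6]. Complete criteria are given in [15] for ordinary adjustment and in [10] for sequential adjustment. Adenyo et al. [1] allow earlier covariates to be forgotten, and smallest adjustment sets are treated in [20]. These results concern sets of variables, and do not say which individual states of a process may be pooled. Pooling is studied in reinforcement learning, through sufficient conditions such as equality of values or preservation of the Markov property [3, 9, 11].

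Our main result, Theorem 2, determines exactly which positions may be pooled under a simple sequential manipulation (Definition 2). With one treatment, one may pool positions having the same chance of treatment, or positions having the same prognosis, as with propensity and prognostic scores [8, 14]. With several treatments the two kinds of pooling interact. Each cell can be harmless on its own while the combined error is arbitrarily close to 1. The criterion identifies precisely when the interaction causes an error.

Section 2 fixes notation. Section 3 contains the Back Door theorem, its converse and the construction of smallest blocking sets. Section 4 treats blocking sets that retain the past, and Section 5 discusses the hypotheses. The longer proofs are in the appendix.

## 2. Definitions and notation

A CEG $C$ is a finite directed acyclic graph with root $w_0$, in which parallel edges are allowed. Its non-sink vertices are called *positions*, and are partitioned into *stages*. Each stage has its own set of colours and a probability vector on them. Each position has one outgoing edge of every colour of its stage.

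A *parameter value* is a choice of these vectors, strictly positive unless stated otherwise. The set of root-to-sink paths is $\Omega$, and the idle probability $\pi$ of a path is the product of its edge probabilities. We write $\Lambda(v)$ and $\Lambda(e)$ for the events of passing through a vertex $v$ or an edge $e$. Given $\Lambda(v)$, the parts of the path before and after $v$ are independent. We call this the Markov property.

The effect event is $\Lambda_y$, with indicator $Y$. In Theorems 1 and 5 it is arbitrary. Elsewhere it is determined, as in [17], by the edge taken from a cut downstream of the manipulation. We then truncate the graph after that cut, so that paths in $\Lambda_y$ end at a sink $s_1$ and all others at a sink $s_0$.

### 2.1. Manipulated CEGs

**Definition 1. (Sequential manipulation)** A sequential manipulation consists of disjoint sets of positions $W_1,\dots,W_k$, called *levels*, and one *forced edge* $e_w$ leaving each $w\in W=\bigcup_jW_j$. The manipulated graph $\hat C$ is obtained by deleting the other edges leaving $W$, and everything then unreachable from $w_0$. We require that $W$ lies in $\hat C$, and that every root-to-sink path of $\hat C$ meets $W_1,\dots,W_k$ once each, in this order. The manipulated law $\hat\pi$ gives the forced edges probability 1 and leaves the other edge probabilities of $\hat C$ unchanged.

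Singular manipulations are the case $k=1$. A position of $W$ may have only one outgoing edge in $C$, and all such positions of a level are regarded as one stage. Inserting such positions accommodates paths that skip a treatment or stop early.

The colour of $e_w$ is the *forced colour* of $w$, and $\theta(w)$ is its idle probability. For a path of $\hat C$ meeting the levels at $w_1,\dots,w_k$, put
$$m_j=\theta(w_1)\cdots\theta(w_j),\qquad m_0=1 .$$
Let $A_j$ be the event that a path stays in $\hat C$ up to and including its forced edge at level $j$, with $A_0=\Omega$. We write $\hat E$ for expectation under $\hat\pi$, and $\hat E[f;B]=\hat E[f1_B]$.

**Definition 2. (Simple and even manipulations)** A sequential manipulation is *simple* if any two distinct positions of $\hat C$ in the same stage lie in the same level. It is *even* if no level contains both a position with one outgoing edge in $C$ and a position with several.

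Thus a simple manipulation allows any staging within each treatment decision, and imposes no other equalities among the edge probabilities of $\hat C$. A manipulation is even whenever every position of $W$ offers a choice.

## 3. The Back Door theorem

### 3.1. A Back Door expression for sequential manipulations

**Definition 3. (Blocking sequence)** A blocking sequence consists of partitions $\mathcal Z_j$ of $A_{j-1}$, for $1\le j\le k$, such that every cell of $\mathcal Z_j$ meets $A_j$. Its Back Door expression is
$$\Psi=\sum_{z_1,\dots,z_k}\pi(z_1)\Big[\prod_{j=1}^{k-1}\pi(z_{j+1}\mid z_j,A_j)\Big]\pi(\Lambda_y\mid z_k,A_k),\qquad z_j\in\mathcal Z_j. \tag{3.1}$$

For $k=1$ this is the expression of [17]. For nested partitions it is the g-formula [13]. Otherwise it has the form of the Aalen–Johansen product, whose validity without a Markov assumption under independent censoring was observed in [5]. It is evaluated by the recursion
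$$v_{k+1}=Y,\qquad v_j=E[v_{j+1}\mid z,A_j]\ \text{ on } z\in\mathcal Z_j,\qquad \Psi=E[v_1].$$

With $\mathcal Z_0=\{\Omega\}$, consider the condition

**(B)** $\ \pi(z\cap z')=\hat E[m_j;z\cap z']$ for all $0\le j<k$, $z\in\mathcal Z_j$ and $z'\in\mathcal Z_{j+1}$.

This says that forcing the levels after $j$ does not change the probability of $z\cap z'$. It is automatic if membership of the cells of each $\mathcal Z_j$ is decided by the path up to $W_j$.

**Theorem 1. (Error of the Back Door expression)** *For any sequential manipulation and any blocking sequence satisfying (B),*
$$\Psi-\hat\pi(\Lambda_y)=\sum_{j=1}^k\sum_{z\in\mathcal Z_j}\hat\pi(z)\,\frac{\mathrm{Cov}_{\hat\pi}(m_j,v_{j+1}\mid z)}{\hat E[m_j\mid z]}. \tag{3.2}$$

This elementary identity contains the Back Door theorem of [17]. The two hypotheses there are
$$\pi(z\mid\Lambda(w))=\pi(z\mid\Lambda(e_w)),\qquad \pi(\Lambda_y\mid\Lambda(e_w),z)=\pi(\Lambda_y\mid A_1,z) \tag{3.3}$$
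for all $w\in W_1$ and all cells $z$. The first gives (B) on averaging over $w$. The second makes every covariance zero, because $m_1$ is a function of $w$.

Our main task is to decide when the sum (3.2) vanishes identically. Its terms can have either sign, and each depends on all the later partitions.

### 3.2. Response and history labels

For the rest of Section 3 we use *position blocking sequences*. Each $W_j$ is partitioned into cells, and a cell is identified with the set of paths in $A_{j-1}$ that meet it. Condition (B) then holds. Paths and successors below are those of $\hat C$.

**Definition 4. (Labels)** The *response label* $\rho$ is defined backwards from the sinks. A sink is its own label. If all successors of a position $v$ have the same label, then $v$ inherits it. Otherwise $\rho(v)=v$.

The *history label* $\eta$ is a word, defined forwards from $\eta(w_0)=w_0$. An edge leaving $v$ has label $\eta(v)$, followed by its colour if it is forced. If all edges entering a vertex $v$ have the same label, then $v$ inherits it. Otherwise $\eta(v)$ is the one-letter word $v$.

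Two positions $w,w'$ of one level are in the same *response class* if $\rho(w)=\rho(w')$. They are in the same *history class* if $\eta(e_w)=\eta(e_{w'})$.

These constructions resemble the post-dominator and join-point computations used for flow graphs [4]. Their meaning is given by two lemmas.

**Lemma 1.** *(i) If $\rho(v)=r$, then $r\notin W$ and every path from $v$ to a sink passes through $r$. The vertices of such a path that have label $r$ are exactly those up to and including $r$.*

*(ii) If $\rho(v)\ne\rho(v')$, there are vertex-disjoint paths from $v$ and $v'$ to different sinks.*

**Lemma 2.** *(i) The function $w\mapsto\hat E[m_j\mid\Lambda(w)]$ is constant on each history class of $W_j$.*

*(ii) If $w,w'\in W_j$ are in different history classes, there are paths from some vertex $f$ to $w$ and $w'$, disjoint apart from $f$, whose positions at some level $i\le j$ have different forced colours.*

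### 3.3. A complete Back Door theorem for simple manipulations

**Definition 5. (Open cell)** Working backwards from level $k$, call a cell $z$ *open* if either

1. $\rho$ is not constant on $z$, or
2. some $w\in z$ has a path to a position $w'$ in an open cell of a later level, with $\rho(w')=\rho(w)$.

All other cells are *closed*.

Our criterion is

**(C)** Every open cell is contained in a history class.

**Theorem 2. (Back Door theorem)** *Consider a sequential manipulation and a position blocking sequence.*

*(a) If (C) holds, then $\Psi=\hat\pi(\Lambda_y)$ for every parameter value, whatever the colouring.*

*(b) If the manipulation is simple and (C) fails, then $\Psi\ne\hat\pi(\Lambda_y)$ for Lebesgue-almost every parameter value.*

*(c) If the manipulation is simple and even and (C) fails, then the supremum of $|\Psi-\hat\pi(\Lambda_y)|$ over parameter values is 1.*

For simple even manipulations the worst-case error is therefore either 0 or 1. The theorem is proved in the appendix.

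### 3.4. Checking the criterion

Each of the two labellings takes one sweep through the graph, with words stored as nodes of a prefix tree. A third sweep runs backwards, one level at a time. It marks a vertex if that vertex lies in an open cell, or has a marked successor with the same response label. A cell is open exactly when $\rho$ varies on it or one of its positions has a marked successor. So (C) can be checked in time $O(N\log N)$ on a graph with $N$ edges.

**Example 1. Harmless cells that interact.** Patients are of types $a,b,c$, with probabilities $x_a,x_b,x_c$, and we force two successive treatments. In $\hat C$ the root leads to
$$a_1\to a_2\to r,\qquad b_1\to b_2\to r,\qquad c_1\to c_2\to r',$$
where subscripts denote levels. The positions $r$ and $r'$ lead to $s_1$ with probabilities $p$ and $q$. In the idle system the first treatment is taken with probability $\theta$ at $a_1$, and with probability $\phi$ at $b_1$ and $c_1$. Level 2 is a single stage.

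At each level the history classes are $\{a_j\},\{b_j,c_j\}$ and the response classes are $\{a_j,b_j\},\{c_j\}$. Criterion (C) permits history classes at both levels, response classes at both, or history classes followed by response classes.

It forbids response classes followed by history classes, since the open cell $\{b_2,c_2\}$ then makes $\{a_1,b_1\}$ open. Direct calculation gives
$$\Psi-\hat\pi(\Lambda_y)=\frac{(q-p)(\phi-\theta)\,x_ax_bx_c}{(x_a\theta+x_b\phi)(x_b+x_c)} .$$
For $x_c=\varepsilon$, $x_b=\varepsilon^2$, $\theta=\varepsilon^3$ and $\phi=1/2$, this tends to $q-p$ as $\varepsilon\to0$. Pooling only one of the two pairs causes no error.

### 3.5. Smallest blocking sets

Form a bipartite graph $G$ with the history classes of all levels on one side and the response classes on the other. Join the history class of $w$ to the response class of $w'$ whenever $w,w'\in W$, $\rho(w)=\rho(w')$, and there is a path from $w$ to $w'$. We allow $w=w'$.

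**Theorem 3. (Smallest blocking sequence)** *The least total number of cells in a position blocking sequence satisfying (C) equals the size of a maximum matching in $G$. An optimal sequence can be found in polynomial time. For a simple manipulation, this is the least size of a position blocking sequence valid for all parameter values.*

*Proof.* König's theorem states that a maximum matching and a minimum vertex cover of a bipartite graph have equal size. Both can be found in polynomial time.

Suppose (C) holds. Select the history class containing each open cell and the response class containing each closed cell. Consider an edge of $G$ arising from $w,w'$. If the cell of $w$ is open, the edge is covered. If it is closed, so is the cell of $w'$, and the edge is again covered. So there is a cover with no more members than there are cells.

Conversely, let $K$ be a cover. Let $L$ consist of those $w\in W$ for which every $w'\in W$ reachable from $w$ with $\rho(w')=\rho(w)$, including $w$ itself, has its response class in $K$. Every position of $W\setminus L$ has its history class in $K$. Partition $L$ by response class and $W\setminus L$ by history class. This gives at most $|K|$ cells. The set $L$ contains every position of $W$ reachable from it without a change of response label, so its cells are closed by backward induction. Hence (C) holds.

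The last assertion follows from Theorem 2. ∎

**Example 2. Mixing the two kinds of cell.** Let $k=1$, and let $W_1$ consist of positions $w_{ab}$ with $1\le a,b\le n$ and $\min(a,b)=1$. The position $w_{ab}$ is in stage $u_a$, and its forced colour depends only on $a$. Its forced edge leads to a position $r_b$ with its own outcome probability.

The blocking set of stages proposed in [17] has $n$ cells. Any partition of $W_1$ satisfying (3.3) for all parameter values has at least $n$. But the two cells $\{w_{1b}:b\ge1\}$ and $\{w_{a1}:a\ge2\}$ satisfy (C).

## 4. Blocking sets that retain the past

### 4.1. Identifiability from recorded cells

When (C) fails, the effect may still be recoverable from the whole sequence of cells visited. Fix a partition of each $W_j$. If a unit departs from the manipulation, its *record* consists of the first level at which it does so, and its cells up to and including that level. Otherwise its record consists of all its cells and its outcome.

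Let $\Psi^*$ be expression (3.1) with $A_{j-1}$ partitioned according to the first $j$ cells visited, omitting events of probability zero. It is a function of the law of the record.

Call $w,w'\in W_j$ *twins* if there are paths in $\hat C$ from the root to $w$ and $w'$ that visit the same cells at levels $1,\dots,j$. Twins at level $j+1$ are the pairs in a common cell that are reachable from a pair of twins, possibly equal, at level $j$. They can therefore be listed in polynomial time.

**Theorem 4. (Identifiability)** *Let the manipulation be simple and even. Allow all parameter values in which the forced edges have positive probability, so that other edges may have probability zero. The following are equivalent.*

1. *The law of the record determines $\hat\pi(\Lambda_y)$.*
2. *$\Psi^*=\hat\pi(\Lambda_y)$ for all these parameter values.*
3. *Any two twins have the same forced colour or the same response label.*

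*If these fail, then for any $p,q\in(0,1)$ there are two such parameter values with the same law of the record and with effects $p$ and $q$.*

So in this setting no other formula identifies the effect when the Back Door expression $\Psi^*$ fails to. The forbidden partition of Example 1 satisfies condition 3, so its error is due entirely to forgetting the first cell.

### 4.2. A converse for coloured graphs

We now allow unmanipulated positions to share stages, and allow the cells to be arbitrary events. A blocking sequence is *nested* if each cell of $\mathcal Z_{j+1}$ lies in a cell of $\mathcal Z_j$. We assume:

**(R1)** No path of $\hat C$ meets a stage twice; that is, $\hat C$ is square-free.

**(R2)** Any position of $\hat C$ in the same stage as some $w\in W_j$ lies in $W_j$ and has the same forced colour as $w$.

Let $\xi$ select one colour from each stage that occurs in $\hat C$ outside $W$. It determines a path $\lambda(\xi)$ of $\hat C$, with forced colours $c_1(\xi),\dots,c_k(\xi)$. For $z\in\mathcal Z_j$ put
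$$S_z=\{(\xi,c_1(\xi),\dots,c_{j-1}(\xi)):\lambda(\xi)\in z\}.$$
Its coordinates are indexed by the unmanipulated stages and the earlier levels. Say that $z$ *splits* if these coordinates can be divided into two groups, either of which may be empty, so that:

- $S_z$ is the Cartesian product of its two projections;
- on $S_z$, the colour $c_j$ is a function of the first group and $Y$ is a function of the second.

**Theorem 5. (Nested blocking sequences)** *Let the manipulation be even and satisfy (R1) and (R2). Let the blocking sequence be nested and satisfy (B) for all parameter values. Then $\Psi=\hat\pi(\Lambda_y)$ for all parameter values if and only if every cell splits.*

The substance of the proof is that errors cannot cancel identically between cells or between levels. Its last step, from independence to a Cartesian product, follows Garrabrant's argument for factored sets [7].

## 5. Discussion

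Simplicity cannot just be dropped from Theorem 2(b). If two independent covariates determine the treatment stage and the response respectively, then a single cell is valid although (C) fails. Stages shared between levels can have the same effect. If one branch has treatment probabilities $\theta,\phi$ and the other has $\phi,\theta$, then $m_2$ is constant, and one cell per level is valid whatever the responses.

Several questions are left open. Theorem 5 handles further colouring only for nested partitions, and we make no claim that its condition can be checked in polynomial time. Theorem 4 admits zero probabilities on unforced edges, and does not decide identifiability for generic parameter values. Finally, our manipulations are deterministic, and (3.1) follows a unit only while it complies. Complete criteria for stochastic manipulations, and for expressions that reuse units after they depart from the regime, would be useful.

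## Appendix A.

We use the following observation twice.

**(O)** If two functions on a set are both non-constant, some pair of elements is separated by both.

To see this, take a pair separated by the first function. If the second agrees on that pair, take a third element where the second differs. The first function separates it from at least one member of the pair.

### Proof of Theorem 1

For every event $B$ we have $\pi(B\cap A_k)=\hat E[m_k;B]$. Together with (B), this gives
$$v_j=\frac{\hat E[m_jv_{j+1}\mid z]}{\hat E[m_j\mid z]}\quad\text{on }z\in\mathcal Z_j,\qquad\Psi=\hat E[v_1]. \tag{A.1}$$
Hence $\hat E[v_j-v_{j+1}\mid z]$ is the quotient in (3.2). Multiply by $\hat\pi(z)$ and sum over $z$ and $j$. The sum telescopes to $\hat E[v_1]-\hat E[Y]$. ∎

### Proof of Lemma 1

Part (i) follows by backward induction from Definition 4. Note that $\rho(v)$ is $v$ or a descendant of $v$, and that a position of $W$ has only one successor.

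For (ii), fix a topological order with the sinks last, and put tokens on $v$ and $v'$. Repeatedly move the earlier token to a successor whose label differs from that of the other token. This is possible, since the successors either all carry the moving token's label or carry at least two labels. A vertex that has been vacated precedes both tokens, so the two paths are disjoint. They end at different sinks. ∎

### Proof of Lemma 2

For a vertex $v$, let $M(v)$ be the $\hat\pi$-expectation, given $\Lambda(v)$, of the product of the idle probabilities of the forced edges before $v$. Define $M(e)$ similarly, including $e$ if it is forced.

By the Markov property, an edge $e$ leaving $v$ has $M(e)=M(v)\theta(v)$ if it is forced, and $M(e)=M(v)$ otherwise. Also $M(v)$ is an average of $M(e)$ over the edges entering $v$. By induction, a vertex or edge with label $uc_1\cdots c_n$ has value $M(u)$ times the probabilities of the colours $c_1,\dots,c_n$. This proves (i).

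For (ii), define the word of a path to be the history label of its first vertex, followed by the forced colours of its positions in $W$. The one-vertex paths $w$ and $w'$ have different words.

While the first vertices of the two paths differ, take the later one in a topological order, and extend its path backwards by one edge. If that vertex inherited its label, the word is unchanged. Otherwise two of the available edges give different words. In either case we can keep the words of the two paths different.

As in Lemma 1, the paths remain disjoint until their first vertices coincide at some $f$. They then cross the same levels and have different sequences of forced colours. ∎

### Proof of Theorem 2

For $w\in W_j$ put $d(w)=\pi(\Lambda(w)\cap A_j)=\hat E[m_j;\Lambda(w)]$, and let $d(z)=\sum_{w\in z}d(w)$.

Define the *pooled walk* as follows. It starts at the root and moves according to $\hat\pi$, with one exception. On arriving in a cell $z$, it is transferred to $w\in z$ with probability $d(w)/d(z)$, and then leaves along $e_w$. This is the aggregation construction of dynamic programming [2]. By the Markov property its transition probabilities between cells are those in (3.1). So $\Psi$ is the probability that it ends at $s_1$.

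**Part (a).** Let $z\subseteq W_j$ be a cell. By the Markov property, its covariance in (3.2) is the covariance over $w\in z$ of
$$g(w)=\hat E[m_j\mid\Lambda(w)]\quad\text{and}\quad h(w)=\hat E[v_{j+1}\mid\Lambda(w)].$$
Here $h(w)$ is the probability that the pooled walk ends at $s_1$ after leaving along $e_w$. If $z$ is open, then $g$ is constant on $z$ by (C) and Lemma 2(i).

Suppose $z$ is closed, with response label $r$. A walk leaving $z$ moves through vertices labelled $r$ until it reaches $r$ or the next level. In the latter case it enters a closed cell labelled $r$, since otherwise $z$ would be open. By induction it is certain to reach $r$, and $r\notin W$. Hence $h$ is constant on $z$. So every term of (3.2) vanishes.

**Parts (b) and (c).** We construct a tree in which the true process and the pooled walk end at opposite sinks.

A *detour* consists of a root-to-sink path $\gamma$ and paths $\sigma_1,\dots,\sigma_n$, with $n\ge1$, where $\sigma_t$ runs from $b_t\in W$ to $a_t\in W$. We allow $b_t=a_t$, and require:

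- **(D1)** No $\sigma_t$ meets $\gamma$, and each $a_t$ has a path to the other sink avoiding $\gamma$.
- **(D2)** $a_1$ shares a cell with a position of $\gamma$, and $a_{t+1}$ shares a cell with $b_t$ for $t<n$.
- **(D3)** The forced colour of $b_n$ differs from that of $\gamma$ at the same level.

*Step 1. If (C) fails, there is a detour.* Let $z$ be an open cell meeting two history classes.

Suppose first that $\rho$ varies on $z$. By (O), choose $w,w'\in z$ differing in both history class and response label. Take paths $\alpha$ and $\beta$ from $f$ to $w$ and $w'$, and a level $i$, as in Lemma 2(ii). Continue them disjointly to different sinks by Lemma 1(ii). Let $\gamma$ consist of any path from the root to $f$, then $\alpha$, then the continuation of $\alpha$. Let $\sigma_1$ be the part of $\beta$ from level $i$ to $w'$. This is a detour.

Now suppose $\rho=r$ on $z$. Applying Definition 5 repeatedly gives cells $z=z^0,\dots,z^\ell$ at increasing levels, with $\ell\ge1$, such that $\rho$ varies on $z^\ell$. Each of these cells is joined to the next by a path whose vertices all have label $r$.

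Let $a\in z^\ell$ be the end of the last joining path, and choose $b\in z^\ell$ with $\rho(b)\ne r$. Take disjoint paths $P_a,P_b$ from $a,b$ to different sinks. Then $r$ lies on $P_a$.

Apply Lemma 2(ii) to two positions of $z$ in different history classes, obtaining $f,\alpha,\beta,i$. Together with a path from the root to $f$, the paths $\alpha$ and $\beta$ form a tree $F$. Choose any path from the root to $b$, and let $x$ be its last vertex in $F$. Let $\gamma$ follow $F$ to $x$, then the chosen path to $b$, and then $P_b$.

The path $\gamma$ avoids $P_a$. Indeed no vertex of $P_a$ precedes $b$, because $a$ and $b$ are in the same level, and $P_b$ is disjoint from $P_a$. In particular $\gamma$ avoids $r$. By Lemma 1(i) it therefore avoids every vertex labelled $r$. Each such vertex reaches the other sink, by way of $r$ and $P_a$, without meeting $\gamma$.

By symmetry assume $x\notin\beta\setminus\{f\}$, so that $\gamma$ avoids $\beta\setminus\{f\}$. If $\beta$ and $\gamma$ have different forced colours at level $i$, let $\sigma$ be the part of $\beta$ from level $i$ onwards. Otherwise $\alpha$ and $\gamma$ have different forced colours there. Then $x$ strictly precedes the level-$i$ position of $\alpha$, and we let $\sigma$ be the part of $\alpha$ from level $i$ onwards.

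In both cases $\sigma$ avoids $\gamma$ and ends in $z$. The $\ell$ joining paths in reverse order, followed by $\sigma$, give a detour.

*Step 2. A shortest detour extends to a tree.* Choose a detour with $n$ least. Let $i$ be the level of $b_n$, and $j_t$ that of $a_t$. By (D2),
$$j_0:=k\ge j_1\ge\dots\ge j_n\ge i .$$

Put $T_0=\gamma$. Suppose the tree $T_{t-1}$ has been built by adding branches $B_1,\dots,B_{t-1}$, where the new vertices of $B_u$ form a path that avoids $\gamma$ and ends with $\sigma_u$.

Then $\sigma_t$ avoids $T_{t-1}$. For otherwise it meets a new vertex of some $B_u$. Following $\sigma_t$ to that vertex and then $B_u$ to $a_u$ gives a single path that can replace $\sigma_u,\dots,\sigma_t$. This contradicts minimality.

Take any path from the root to $b_t$. Let $B_t$ be its part from its last vertex in $T_{t-1}$, followed by $\sigma_t$. Then $T_t=T_{t-1}\cup B_t$ is a tree directed away from the root.

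Let $T=T_n$. Its leaves are the sink of $\gamma$ and $a_1,\dots,a_n$, since a branch added after $B_t$ starts strictly before level $j_t$. Let $\gamma_0=\gamma$, and let $\gamma_t$ be the path in $T$ from the root to $a_t$. The *rank* of a vertex of $T$ is the least $t$ for which it lies on $\gamma_t$. We record two facts.

- **(T1)** The cell of each leaf $a_t$ contains a vertex of $T$ of smaller rank. This follows from (D2).
- **(T2)** For $t<n$, the paths $\gamma_t$ and $\gamma$ have the same forced colour at level $i$. Otherwise the part of $\gamma_t$ from level $i$ onwards avoids $\gamma$, and can replace $\sigma_t,\dots,\sigma_n$ to give a shorter detour.

*Step 3. Choice of probabilities.* For now we allow zero probabilities at positions outside $W$. By simplicity, the probabilities at these positions can be chosen separately.

Give $\gamma_t$ mass $\varepsilon^{t+1}$ for $t<n$, and give $\gamma_n$ the remaining mass. At positions of $T$ outside $W$, use the resulting conditional probabilities on the edges of $T$, and zero on all other edges.

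Let $U$ be the set of vertices that can reach the other sink without meeting $\gamma$. By (D1) it contains all vertices of $T$ not on $\gamma$. At each position of $U$ outside $T\cup W$, put probability 1 on an edge into $U$. The forced edge of a position in $U\cap W$ necessarily leads into $U$. So a path that leaves $\gamma$ stays in $U$, and
$$\hat\pi(\text{the path ends at the sink of }\gamma)=\varepsilon. \tag{A.2}$$

Suppose that $b_n$ has several outgoing edges in $C$. By (D3) this is always so for an even manipulation. Give its forced colour probability $\varepsilon^{n+1}$, and share the remainder equally among the other colours of its stage. Make all other stages of $W$ uniform.

Every path of positive $\hat\pi$-probability begins with exactly one $\gamma_t$. Fix a level $j\ge i$. By (T2), (D3) and simplicity, the paths beginning with $\gamma_t$ contribute a total of
$$\Theta(\varepsilon^{t+1}),\qquad 0\le t\le n, \tag{A.3}$$
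to the weights $d(w)$ of that level. If $j\le j_t$, the whole contribution goes to the level-$j$ position of $\gamma_t$.

Let $z\subseteq W_j$ be a cell meeting $T$. Let $w$ be its vertex of least rank, and call that rank $u$. Then $j\le j_u\le j_t$ for all $t\le u$. So the contributions with $t<u$ go to positions outside $z$, and that with $t=u$ goes to $w$. The remaining ones are $O(\varepsilon^{u+2})$. Hence $d(w)/d(z)\to1$ as $\varepsilon\to0$. By (T1), $w$ is not a leaf.

The pooled walk therefore stays in $T$ with probability tending to 1:

- at a position of $T$ outside $W$, it can use only edges of $T$;
- at a level before $i$, every position of positive weight is a non-leaf vertex of $T$;
- at every other level it is transferred, with probability tending to 1, to a non-leaf vertex of $T$.

The only sink in $T$ is that of $\gamma$. Comparing with (A.2) gives $|\Psi-\hat\pi(\Lambda_y)|\to1$.

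It remains to treat the case in which $b_n$ has only one outgoing edge. The forced colour $c$ of $\gamma$ at level $i$ then has a free probability $\tau$. Make the other stages of $W$ uniform. By (T2), no other colour of the stage of $c$ enters the weights $d(w)$. So, for fixed $\varepsilon$, the pooled walk defines a rational function $\Psi(\tau)$ with no pole in $(0,\infty)$.

At the formal value $\tau=\varepsilon^{-n-1}$, the contributions are those of (A.3) multiplied by a common factor, so the argument above applies unchanged. For small $\varepsilon$, the rational function $\Psi(\tau)-\hat\pi(\Lambda_y)$ is thus not identically zero. It is therefore nonzero at some $\tau\in(0,1)$.

*Step 4. Return to positive parameter values.* At the parameter values above, all forced edges have positive probability. The pooled walk visits only vertices of positive $\hat\pi$-probability, and so only cells with $d(z)>0$. The probability of each of its possible trajectories is therefore continuous at this parameter value. These probabilities sum to 1, so $\Psi$ is continuous there too.

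Perturbing to strictly positive values proves (c). It also shows, in the setting of (b), that the rational function $\Psi-\hat\pi(\Lambda_y)$ is not identically zero. Its zero set has measure zero, which proves (b). ∎

### Proof of Theorem 4

Clearly 2 implies 1.

Assume 3. Let $V(w)$ be the manipulated probability of reaching $s_1$ from $w$. By Lemma 1(i) it depends only on $\rho(w)$. Let $z\subseteq A_{j-1}$ specify the first $j$ cells, and have positive probability. The possible level-$j$ positions $w_j$ on $z$ are pairwise twins. By (O), either $\theta(w_j)$ or $V(w_j)$ is constant on $z$.

We claim that $v_j=E[V(w_j)\mid z]$ on $z$. By backward induction and the Markov property,
$$v_j=E[V(w_j)\mid z,A_j]=\frac{E[\theta(w_j)V(w_j)\mid z]}{E[\theta(w_j)\mid z]}=E[V(w_j)\mid z].$$
Thus $\Psi^*=E[V(w_1)]=\hat\pi(\Lambda_y)$, which is 2.

Now let twins at level $j$ differ in forced colour and in response label. Let $f$ be the last common vertex of two paths witnessing that they are twins. It has two distinct successors, so $f\notin W$. By Lemma 1(ii), the parts of these paths after $f$ extend to paths $\alpha$ and $\beta$, disjoint apart from $f$, ending at $s_1$ and $s_0$ respectively.

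Let $i\le j$ be the first level at which their forced colours differ. They visit the same cells up to and including level $i$. By evenness, both positions at that level have several outgoing edges.

Choose the probabilities outside $W$ so that the manipulated process follows one fixed path to $f$, and then follows $\alpha$ with probability $p$ and $\beta$ otherwise. Give the forced colours of $\alpha$ and $\beta$ at level $i$ probabilities $\kappa q$ and $\kappa(1-q)$. Here $\kappa=1$ if these two colours make up a whole stage, and $\kappa=1/2$ otherwise. Share any remaining probability equally among the other colours of their stages, and make the other stages of $W$ uniform.

A departure at or before level $i$ gives the same record on both branches. So the law of the record depends on $p$ and $q$ only through $pq$ and $(1-p)(1-q)$. Exchanging $p$ and $q$ preserves this law and changes the effect from $p$ to $q$. This proves the last assertion, and shows that 1 implies 3. ∎

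### Proof of Theorem 5

Draw the coordinates of $\xi$ independently from their stage distributions. By (R1), $\lambda(\xi)$ has law $\hat\pi$. Write $E_j(f\mid z)=\hat E[m_jf;z]/\hat E[m_j;z]$, and for $z\in\mathcal Z_j$ put
$$K_z=\hat E[m_jY;z]\,\hat E[m_{j-1};z]-\hat E[m_j;z]\,\hat E[m_{j-1}Y;z].$$

*Separating the levels.* Define
$$\Psi_j=\hat E\big[E_1(\cdots E_j(Y\mid\mathcal Z_j)\cdots\mid\mathcal Z_1)\big].$$
Then $\Psi_0=\hat\pi(\Lambda_y)$, and $\Psi_k=\Psi$ by (A.1). Nesting and the tower property give
$$\Psi_j-\Psi_{j-1}=\sum_{z\in\mathcal Z_j}\mu(z)\big(E_j(Y\mid z)-E_{j-1}(Y\mid z)\big)=\sum_{z\in\mathcal Z_j}r_z\frac{K_z}{\hat\pi(z)}. \tag{A.4}$$
Here $\mu(z)$ is $\Psi_{j-1}$ with $1_z$ in place of $Y$, and
$$r_z=\frac{\mu(z)\,\hat\pi(z)}{\hat E[m_j;z]\,\hat E[m_{j-1};z]}.$$

For fixed forced probabilities, every $m_i$ is bounded away from zero. So $E_i(f\mid z)$ is within constant factors of $\hat E[f\mid z]$ for all $f\ge0$. It follows that the $r_z$ lie between two positive constants, uniformly in the other parameters.

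If every $K_z$ vanishes identically, (A.4) shows that $\Psi$ is valid. Conversely, suppose $\Psi$ is valid. By (R2) and evenness, we may make the forced probabilities constant within each level after $j$, leaving the other parameters of $\hat C$ unchanged. This turns $\Psi$ into $\Psi_j$. So $\Psi_j=\Psi_0$ for all $j$, and each sum (A.4) vanishes identically.

*Separating the cells.* Fix $j$ and the forced probabilities. Written as a sum over pairs of values of $\xi$, each $K_z$ is a polynomial that is homogeneous of degree two in the probabilities of each unmanipulated stage. A monomial of this kind is determined by its set of variables.

Suppose these polynomials are not all zero. Among the monomials occurring in any of them, choose $M$ whose set of variables is minimal under inclusion. Let all other variables tend to zero. Each $K_z$ becomes $\kappa_zM$, where the constants $\kappa_z$ are not all zero. Cells whose probability tends to zero disappear from (A.4), since $|K_z|\le\hat\pi(z)^2$. Passing to a subsequence along which the $r_z$ converge, we obtain
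$$\sum_{z:\,\kappa_z\ne0}\frac{r_z\kappa_z}{\hat\pi(z)}=0$$
for all positive values of the remaining probabilities, with the same bounds on the $r_z$.

Now make the remaining probabilities in each stage proportional to powers of $\varepsilon$, choosing all the exponents to be distinct powers of two. Different values of $\xi$ then have probabilities of different orders as $\varepsilon\to0$. So do different cells, because they are disjoint. One term of the last sum therefore dominates all the others, which is a contradiction. Hence every $K_z$ vanishes identically.

*Factorisation.* It remains to show that $K_z\equiv0$ exactly when $z$ splits. If the positions of level $j$ have single edges, both statements are trivial. Earlier levels of that kind contribute constant coordinates and can be ignored.

Regard $F=\hat E[m_{j-1};z]$ as a polynomial with one block of variables for each coordinate of $S_z$. It has one monomial for each element of $S_z$, and is homogeneous of degree one in each block. Let $F_c$, $F_y$ and $F_{cy}$ be its parts on which $c_j=c$, $Y=1$, and both, respectively. Then
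$$K_z=\sum_c\theta_c\,(FF_{cy}-F_cF_y),$$
where the $\theta_c$ are the forced probabilities of level $j$. These vary freely and do not occur in $F$. So $K_z\equiv0$ if and only if $FF_{cy}=F_cF_y$ for every $c$. These identities hold if $z$ splits.

Conversely, suppose they hold. Factors of $F$ are homogeneous in each block, so each block occurs in exactly one irreducible factor. Write $F=F'F''$, where $F'$ is the product of the irreducible factors that divide $F_y$. By unique factorisation, $F''$ divides every $F_c$.

The polynomials $F'$ and $F''$ involve complementary groups of blocks, so $S_z=S'\times S''$. By comparing degrees, $F_y/F'$ involves only the second group and each $F_c/F''$ only the first. Thus $Y$ is a function on $S''$ and $c_j$ is a function on $S'$, so $z$ splits. ∎
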